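# Exact minimax power for the two-sample mean problem under a covariance with many spikes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two $p$-variate normal samples of total size $n$ share a covariance matrix with at most $r$ spikes of arbitrary unknown sizes and directions. We determine the minimax power for testing equality of the means. At squared standardized Mahalanobis distance $\theta$ it equals $\Phi\big(-z_\alpha+(1-r/n)\theta/\sqrt{2p}\big)+o(1)$, provided that $p\to\infty$, $n-r\to\infty$ and $r=o(n+p)$. When $p/n\to\infty$, this covers a number of spikes proportional to $n$, and even $r/n\to1$. The value is attained by a test built from the resolvent of the Gram matrix. The test has level $\alpha$ in finite samples and needs neither an eigengap nor an upper bound on $p$.

*Keywords:* high dimension, mean test, minimax power, rotation test, spiked covariance model

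## 1. Introduction

Let $X_{a,1},\dots,X_{a,n_a}$, $a=1,2$, be independent samples from $N_p(\mu_a,\Sigma)$, and put $n=n_1+n_2$ and $\tau=1/n_1+1/n_2$. The hypotheses of interest are
$$H_0:\mu_1=\mu_2\quad\text{vs.}\quad H_1:\mu_1\ne\mu_2. \tag{1}$$
We measure the signal by $\Delta=\tau^{-1}(\mu_1-\mu_2)^T\Sigma^{-1}(\mu_1-\mu_2)$. With $\Sigma$ known, the chi-squared test has asymptotic power $\Phi(-z_\alpha+\Delta/\sqrt{2p})$, where $\Phi$ is the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

For unknown $\Sigma$ and large $p$, Bai and Saranadasa (1996) and Chen and Qin (2010) replaced Hotelling's statistic by estimates of $\|\mu_1-\mu_2\|^2$. Common factors spoil the normal calibration of these estimates (Ma et al., 2015) and inflate their variance. A standard model for this situation is
$$\Sigma=V\Lambda V^T+\sigma^2I_p, \tag{2}$$
where $V$ has $r$ orthonormal columns and $\Lambda$ is diagonal and nonnegative.

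Wang and Xu (2018) projected the mean difference off the first $r$ sample principal components. Theorem 3 and Corollary 1 of their manuscript give the asymptotic power
$$\Phi\Big(-z_\alpha+\frac{\|(I_p-VV^T)(\mu_1-\mu_2)\|^2}{\tau\sigma^2\sqrt{2p}}\Big). \tag{3}$$
They assume that $r$ is fixed and known, that the spikes have a common order of at least $\sqrt p$, that the alternative is local, and that $p=o(n^2)$. Aoshima and Yata (2018) treated a fixed number of spikes by noise reduction.

The closest later result we know is Theorem 3 of Wang (2026). For $n=o(p)$ and $r=o(\sqrt n)$, it attains the maximin power for known covariances against shifts orthogonal to $V$. It also permits unequal covariances and a non-spherical background. For general spectra with $p$ proportional to $n$, Li et al. (2020) and Robinson and Latimer (2025) optimized within families of regularized Hotelling statistics.

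These results do not give the best power that can be guaranteed under (2) when $r$ is comparable to $n$. In that range the spikes may merge with the noise eigenvalues, and the power for known $\Sigma$ is out of reach. We prove that the minimax power over all tests is
$$\Phi\Big(-z_\alpha+\Big(1-\frac rn\Big)\frac{\Delta}{\sqrt{2p}}\Big)+o(1) \tag{4}$$
whenever $p\to\infty$, $n-r\to\infty$ and $r=o(n+p)$. At a fixed allocation $\Delta$ is proportional to $n$, so to first order each unknown spike costs one observation. Since $\Delta\ge\|(I_p-VV^T)(\mu_1-\mu_2)\|^2/(\tau\sigma^2)$, formula (4) contains the guarantee (3). It removes the conditions on $p/n^2$, on the spike sizes and on the size of the shift.

Section 2 bounds the power of every test. Section 3 constructs a test that meets the bound and states the main theorem. Section 4 describes what remains open. All proofs are in the two appendices.

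## 2. An upper bound for the power of every test

For $0\le r<p$, let $\mathcal S_r$ be the set of all matrices (2) with $\sigma^2>0$. Zero spikes are allowed, so $r$ is only an upper bound for the number of spikes. Fix $\alpha\in(0,1)$. For $\theta>0$, the minimax power is
$$\mathcal P_r(\theta)=\sup_\phi\ \inf\{\mathrm E\,\phi:\ \Sigma\in\mathcal S_r,\ \Delta\ge\theta\}.$$
The supremum is over all randomized tests of (1) that have level $\alpha$ for every $\Sigma\in\mathcal S_r$. No condition is placed on $n_1/n_2$.

Write $\chi^2_q(\lambda)$ for a noncentral chi-squared variable and $\chi^2_{\alpha,q}$ for the upper $\alpha$ quantile of the central one.

**Theorem 1.** *Let $B\sim\mathrm{Beta}((n-r)/2,\,r/2)$, with $B=1$ if $r=0$ and $B=0$ if $r\ge n$. For every $t>0$,*
$$\mathcal P_r(\theta)\le\Pr\big(\chi^2_{p-r}(t\theta)>\chi^2_{\alpha,p-r}\big)+\Pr(B\ge t).$$
*The bound remains true if $\sigma^2$ is known and the alternatives are restricted by $V^T(\mu_1-\mu_2)=0$.*

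In particular, $\mathcal P_r(\theta)=\alpha$ for every $\theta$ when $n\le r<p$.

**Corollary 1.** *If $n-r\to\infty$, $p-r\to\infty$ and $(1-r/n)\theta/\sqrt{2(p-r)}\to\delta<\infty$, then $\limsup\mathcal P_r(\theta)\le\Phi(\delta-z_\alpha)$.*

**Remark 1.** Beta-distributed losses of signal-to-noise ratio are classical for particular adaptive filters; see Reed et al. (1974) and, for low-rank interference, Kirsteins and Tufts (1994). Theorem 1 imposes such a loss on all tests by letting the spikes tend to infinity. Donoho and Gavish (2014) found a similar worst case for singular value thresholding. The main difficulty here is to show that no configuration of finite spikes is harder.

## 3. A resolvent test

Put $N=n-1$ and $\nu=\tau^{-1/2}(\mu_1-\mu_2)$. Let $Y$ be the $p\times N$ matrix whose first column is $\tau^{-1/2}(\bar X_1-\bar X_2)$ and whose other columns are $n-2$ orthonormal within-sample contrasts. Then
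$$Y=Y_0+\nu e^T,\qquad e=(1,0,\dots,0)^T,$$
where $Y_0$ has independent $N_p(0,\Sigma)$ columns. Let $G=Y^TY$. For a unit vector $u\in\mathbb R^N$ and $\operatorname{Im}z>0$, define
$$s(z)=\operatorname{tr}(G-z)^{-1},\qquad g_u(z)=u^T(G-z)^{-1}u.$$

The construction rests on an approximation that is made precise in Appendix B: apart from noise, $1/g_e-N/s$ is close to $\nu^T(I_p+s\Sigma)^{-1}\nu$. For every eigenvalue $t$ of $\Sigma$ and every $\epsilon\ge0$,
$$\operatorname{Im}\frac{s-\epsilon|s|}{1+ts}=\frac{(1+\epsilon t|s|)\operatorname{Im}s}{|1+ts|^2}>0. \tag{5}$$
Hence, after multiplication by $s-\epsilon|s|$, signals in different eigendirections cannot cancel.

Let $k\le\min(N,p)/2$ be a positive integer, and let $h>0$, $0\le\rho<1$ and $0<\epsilon\le1$. Let $\hat x$ be the average of the $(k+1)$th through $2k$th smallest positive eigenvalues of $G$. Put
$$\gamma(\varphi)=1+\mathrm ih\,\frac{1-\rho\exp(\mathrm i\varphi)}{1+\rho\exp(\mathrm i\varphi)}.$$
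With $s$ and $g_u$ evaluated at $z=\hat x\gamma(\varphi)$, define
$$T(u)=\frac1{2\pi}\int_{-\pi}^{\pi}|s|^2\operatorname{Im}\Big\{(s-\epsilon|s|)\Big(\frac1{g_u}-\frac Ns\Big)\Big\}\,d\varphi .$$
Let $c_\alpha$ be the upper $\alpha$ quantile of $T(u)$ given $G$, where $u$ is uniform on the unit sphere. We reject $H_0$ when
$$T(e)>c_\alpha. \tag{6}$$
This calibration is that of a rotation test (Langsrud, 2005), which Wang (2026) also uses for (1).

**Proposition 1.** *The test (6) has level $\alpha$ for every positive definite $\Sigma$.*

From now on $1\le r<p$. We write $d=N-r$ and $q=p-r$, and consider two regimes.

**Regime A.** Here $d\to\infty$, $d/p\to0$ and $\limsup n/p<1$. Put $m=\min(k,p/k)$ and $M=\log m$. Choose any $k$ with $4k\le d\le kM^2$, for example $k=\lfloor d/4\rfloor$. Take
$$h=M^3\sqrt{k/p},\qquad \rho=1-M^{-7},\qquad \epsilon=m^{-1/8}.$$

**Regime B.** Here $p\asymp n$ and $r=o(n)$. Put $M=\log(n/r)$ and take
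$$k=\lfloor\min(N,p)/4\rfloor,\qquad h=M,\qquad\rho=0,\qquad\epsilon=M^{-1/2}.$$

Regime A is the principal case. It contains every sequence with $p/n\to\infty$ and $n-r\to\infty$.

**Theorem 2.** *In Regime A or B, for every $\delta>0$,*
$$\liminf\ \inf\Big\{\Pr(T(e)>c_\alpha):\ \Sigma\in\mathcal S_r,\ \Big(1-\frac rn\Big)\frac{\Delta}{\sqrt{2(p-r)}}\ge\delta\Big\}\ \ge\ \Phi(\delta-z_\alpha).$$

The test does not depend on $\delta$. The infimum includes shifts of any direction and of arbitrarily large size. Combining Theorem 2 with Section 2 gives the main result.

**Theorem 3.** *Suppose that $p\to\infty$, $n-r\to\infty$ and $r/(n+p)\to0$. Then*
$$\sup_{\theta>0}\Big|\mathcal P_r(\theta)-\Phi\Big(-z_\alpha+\Big(1-\frac rn\Big)\frac{\theta}{\sqrt{2p}}\Big)\Big|\to0. \tag{7}$$
*The value is attained asymptotically by (6) when $p/n\to\infty$ or $p\asymp n$, and by Hotelling's test when $p/n\to0$. Throughout Regime A, whether or not $r/(n+p)\to0$, (7) holds with $p-r$ in place of $p$.*

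The detection boundary is therefore $\Delta\asymp n\sqrt p/(n-r)$. In high dimension the optimal constant can be reached without any knowledge of $r$.

**Corollary 2.** *Suppose that $n\to\infty$ and $p/n\to\infty$. Tune (6) as in Regime A with $k=\lfloor n/\log\min(n,p/n)\rfloor$. This single test attains the power in (7) for every sequence $r\le n-1-4k$, and in particular whenever $\limsup r/n<1$.*

**Remark 2.** In Regime A, the linear part of $T$ weights the eigenvectors of $G$ by a smoothed Hilbert transform of the spectrum. Such weights are familiar from nonlinear shrinkage (Ledoit and Péché, 2011; Robinson and Latimer, 2025). The power is governed by a smoothed version of the free Fisher information of Voiculescu (1993). Two facts bound this information from below for all spike sizes at once:

- Spikes cannot make the $d$ smallest eigenvalues of the null Gram matrix asymptotically more dispersed than those of a white Wishart matrix (Lemma 4).
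- A tight group of eigenvalues forces a large information, wherever the other eigenvalues lie (Lemma 2). This is a local form of Voiculescu's free Cramér–Rao inequality.

## 4. Concluding remarks

Theorem 3 gives the exact first-order cost of an unknown principal subspace. For example, take $\alpha=0.05$, $\theta=3\sqrt{2p}$ and $p/n\to\infty$. The limiting minimax power is $0.91$, $0.73$, $0.44$ and $0.19$ when $r/n$ tends to $0$, $1/4$, $1/2$ and $3/4$.

We have not determined the minimax power when $n-r$ is positive and bounded, or when $n$, $p$ and $r$ have the same order outside Regime A. Formula (7) can fail in the latter case. If $p/n$ has a limit in $(0,1)$, Hotelling's test has the factor $\sqrt{1-p/n}$ (Bai and Saranadasa, 1996), which exceeds $1-r/n$ for $r$ close to $p$.

Our proofs use normality, a common covariance and the spherical background in (2). The tuning constants were chosen for the proofs, and we make no claim about power at moderate sample sizes.

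## Appendix A. Proofs of the results in Section 2

**Proof of Theorem 1.** In this proof let $q=p-r$ and $e=\tau^{-1/2}(n_1^{-1}\mathbf 1_{n_1}^T,-n_2^{-1}\mathbf 1_{n_2}^T)^T$, a unit vector in $\mathbb R^n$. Generate the $p\times n$ data matrix as
$$\nu e^T+\Gamma F+Z,\qquad \Gamma=\begin{pmatrix}aI_r\\ bA\end{pmatrix}.$$
Here $a,b>0$, and $A$, $F$, $Z$ are independent standard normal matrices of sizes $q\times r$, $r\times n$, $p\times n$. Given $(A,\nu)$, this is our model with $\Sigma=\Gamma\Gamma^T+I_p$ and $\mu_1-\mu_2=\tau^{1/2}\nu$.

Under the null take $\nu=0$. Under the alternative let $\xi$ be uniform on the sphere of radius $\sqrt\theta$ in $\mathbb R^q$, and put $\nu^0=(0,\xi^T)^T$. Take $\nu$ to be the projection of $\nu^0$ on $\ker\Gamma^T$, rescaled to length $\sqrt\theta$. Then $\nu$ is orthogonal to the principal subspace and $\Delta=\theta$.

For fixed $b$, we have $\nu\to\nu^0$ almost surely as $a\to\infty$. Since $\Sigma\succeq I_p$, replacing $\nu$ by $\nu^0$ changes the average power of any test by at most $\mathrm E\|\nu-\nu^0\|$, which tends to zero. It therefore suffices to bound the average power at $\nu^0$.

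Condition on $F$. The first $r$ rows are independent of the others and have the same law under both hypotheses. The last $q$ rows form a matrix $X_{(2)}$, equal to $\xi e^T$ plus independent $N_n(0,C)$ rows, where $C=I_n+b^2F^TF$. Put $B_b=e^TC^{-1}e$. The statistic
$$B_b^{-1/2}X_{(2)}C^{-1}e\sim N_q(B_b^{1/2}\xi,I_q)$$
is sufficient for $\xi$, and the likelihood ratio averaged over $\xi$ increases with its norm.

By the Neyman–Pearson lemma, a test of conditional level $\alpha'$ has conditional average power at most $\Pi(\alpha',B_b\theta)$, where $\Pi(\alpha',\lambda)=\Pr(\chi^2_q(\lambda)>\chi^2_{\alpha',q})$. This function is increasing in both arguments and concave in $\alpha'$. The conditional levels average to at most $\alpha$. Jensen's inequality thus bounds the average power by $\Pi(\alpha,t\theta)+\Pr(B_b>t)$.

As $b\to\infty$, $B_b$ decreases to the squared length of the projection of $e$ on $\ker F$. This has the law of $B$, and the theorem follows. □

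**Proof of Corollary 1.** We have $\mathrm EB=1-r/n$ and $\operatorname{Var}(B)/(\mathrm EB)^2\le2/(n-r)$. Take $t=(1-r/n)\{1+(n-r)^{-1/4}\}$, so that $\Pr(B\ge t)\to0$. Finally, $(\chi^2_q(\lambda)-q)/\sqrt{2q}$ converges in law to $N(\delta,1)$ when $q\to\infty$ and $\lambda/\sqrt{2q}\to\delta$. □

## Appendix B. Proofs of the results in Section 3

**Proof of Proposition 1.** Let $O$ be an independent Haar orthogonal matrix of order $N$. Replacing $(Y,e)$ by $(YO,O^Te)$ changes neither $T(e)$ nor $c_\alpha$. Moreover, $Y_0O$ has the law of $Y_0$ and is independent of $O$. When computing rejection probabilities we may therefore assume that
$$e\text{ is uniform on the unit sphere and independent of }Y_0. \tag{8}$$
Under $H_0$ we have $Y=Y_0$, so $\Pr(T(e)>c_\alpha\mid G)\le\alpha$. □

The next two lemmas are deterministic. In them $\ell_1,\dots,\ell_N$ and $x$ are real, $H>0$, and $s(z)=\sum_j(\ell_j-z)^{-1}$. The symbol $\langle\cdot\rangle$ denotes the average over $\varphi\in[-\pi,\pi]$ along
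$$z=x+\mathrm iH\,\frac{1-\rho\exp(\mathrm i\varphi)}{1+\rho\exp(\mathrm i\varphi)}. \tag{9}$$
By the mean value property, $\langle F\rangle=F(x+\mathrm iH)$ for every harmonic $F$ on the upper half-plane. Put $J=\langle|s|^2\operatorname{Im}s\rangle$.

**Lemma 1.** *Let $f_1(\ell)=-\operatorname{Im}\langle\bar s/(\ell-z)\rangle$, where $\bar s$ is the complex conjugate. Then $\sum_jf_1(\ell_j)^2\le J/H$.*

*Proof.* Let $\zeta=-1/s$. The zeros $y_l$ of $s$ are real and simple. Partial fractions give
$$\zeta(z)=\frac zN+\zeta_0+\sum_l\frac{m_l}{y_l-z},\qquad \zeta_0\in\mathbb R,\quad m_l=\frac1{s'(y_l)}>0.$$
For nonreal $z\neq z'$,
$$\sum_j\frac{\zeta(z)\zeta(z')}{(\ell_j-z)(\ell_j-z')}=\frac{\zeta(z)-\zeta(z')}{z-z'}=\frac1N+\sum_l\frac{m_l}{(y_l-z)(y_l-z')}.$$
The outer equality extends to $z=z'$ by continuity. Apply it to $(z,z')$ and to $(z,\bar z')$, and use $2\operatorname{Im}a\operatorname{Im}b=\operatorname{Re}(a\bar b-ab)$. With $P_l(z)=\operatorname{Im}(y_l-z)^{-1}$, we obtain
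$$\sum_j\operatorname{Im}\frac{\zeta(z)}{\ell_j-z}\operatorname{Im}\frac{\zeta(z')}{\ell_j-z'}=\sum_lm_lP_l(z)P_l(z').$$
Now $-\bar s=|s|^2\zeta$ and $\langle P_l\rangle=P_l(x+\mathrm iH)\le1/H$. Also $\sum_lm_lP_l\le\operatorname{Im}\zeta=\operatorname{Im}s/|s|^2$. The Cauchy–Schwarz inequality gives
$$\sum_jf_1(\ell_j)^2=\sum_lm_l\langle|s|^2P_l\rangle^2\le\sum_lm_l\langle P_l\rangle\langle|s|^4P_l\rangle\le J/H.\qquad\square$$

**Lemma 2.** *Suppose that $\ell_1,\dots,\ell_d$ have mean $\bar\ell$ and that $d^{-1}\sum_{j\le d}(\ell_j-\bar\ell)^2\le v$. If $|\bar\ell-x|=o(H)$, $v=o(H^2)$ and $1-\rho=o(v/H^2)$, then*
$$HJ\ge(1-o(1))\,d^3/v,$$
*uniformly in the remaining $\ell_j$.*

*Proof.* Write $\operatorname{Im}s=b=b_1+b_2$, where $b_1$ collects the terms with $j\le d$. For any complex number $s$,
$$|s|^2\operatorname{Im}s=\tfrac43(\operatorname{Im}s)^3+\tfrac13\operatorname{Im}(s^3),\qquad \operatorname{Im}(s^3)\ge-(\operatorname{Im}s)^3\ \text{ if }\operatorname{Im}s\ge0.$$
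Both $\operatorname{Im}(s^3)$ and $b$ are harmonic, so $J\ge\frac43\langle b^3\rangle-\frac13\langle b\rangle^3$. Next, $\langle b^3\rangle\ge\langle b_1^3\rangle+\langle b_2\rangle^3$ and $\langle b\rangle^3\le4\langle b_1\rangle^3+4\langle b_2\rangle^3$. The terms in $b_2$ cancel, which leaves
$$J\ge\tfrac43\big(\langle b_1^3\rangle-\langle b_1\rangle^3\big). \tag{10}$$

Put $\varphi_j=2\arctan\{(\ell_j-x)/H\}$, and define $\bar\varphi$ from $\bar\ell$ in the same way. Let $\mathsf P_\rho(\varphi)=(1-\rho^2)/(1-2\rho\cos\varphi+\rho^2)$ be the Poisson kernel. Along (9),
$$\chi:=\frac{Hb_1}{d}=\frac1d\sum_{j\le d}\cos^2(\varphi_j/2)\,\mathsf P_\rho(\varphi-\varphi_j).$$
Thus $1\ge\langle\chi\rangle\ge1-\{v+(\bar\ell-x)^2\}/H^2\to1$.

Let $w=2\sqrt v/H\to0$ and $\vartheta=2-2\cos(\varphi-\bar\varphi)$. Since $|\varphi_j-\bar\varphi|\le2|\ell_j-\bar\ell|/H$,
$$\langle\chi\vartheta\rangle\le\frac1d\sum_{j\le d}\{2-2\rho\cos(\varphi_j-\bar\varphi)\}\le2(1-\rho)+w^2=(1+o(1))w^2.$$
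Take $\phi=w^{-2}(4w^2-\vartheta)_+^{1/2}$. Then $\langle\chi\phi^2\rangle\ge(3-o(1))w^{-2}$, and direct integration gives $\langle\phi^3\rangle=(3+o(1))w^{-2}$. The inequality $\chi^3\ge3\chi\phi^2-2\phi^3$ yields $\langle\chi^3\rangle\ge(3-o(1))w^{-2}$. By (10),
$$HJ\ge\frac{4d^3}{3H^2}\Big\{\frac{3-o(1)}{w^2}-1\Big\}=(1-o(1))\frac{d^3}v.\qquad\square$$

**Lemma 3** (Bru, 1989)**.** *Let $Y_t$ be a $p\times N$ matrix of independent standard Brownian motions, with $p>N$. Suppose that the eigenvalues $\ell_j$ of $Y_t^TY_t$ are initially positive and distinct. Then they remain so, and*
$$d\ell_i=2\sqrt{\ell_i}\,dW_i+\Big(p+\sum_{j\ne i}\frac{\ell_i+\ell_j}{\ell_i-\ell_j}\Big)dt,$$
*where the $W_i$ are independent standard Brownian motions.*

To prove Theorem 2, fix an arbitrary sequence of parameters in its infimum and adopt (8). The test is invariant under scaling and rotation of the observations. So we take $\sigma=1$ and $\Sigma=\operatorname{diag}(t_1,\dots,t_p)$, with $t_i\ge1$ for all $i$ and $t_i=1$ for $i>r$. Write $Y_0=\Sigma^{1/2}Z$ and $G_0=Y_0^TY_0$. From now on $\ell_1\le\dots\le\ell_N$ are the eigenvalues of $G_0$, and $\bar\ell=d^{-1}\sum_{j\le d}\ell_j$.

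**Lemma 4.** *In Regime A, $\sum_{j\le d}(\ell_j-\bar\ell)^2\le(1+o_P(1))\,qd^2$.*

*Proof.* The matrix $Y_0$ has the law at $t=1$ of
$$\tilde Y_t=\begin{pmatrix}\Lambda^{1/2}F\\0\end{pmatrix}+\mathbf B_t,$$
where $F$ is an $r\times N$ standard normal matrix and $\mathbf B_t$ is an independent matrix Brownian motion started at zero. For the eigenvalues of $\tilde Y_t^T\tilde Y_t$, put $A_t=\sum_{j\le d}\ell_j$ and $S_t=\sum_{j\le d}(\ell_j-\bar\ell)^2$.

Ky Fan's principle gives $A_t\le\|\tilde Y_tP\|_F^2$ for every orthogonal projection $P$ of rank $d$. First project on the kernel of the first $r$ rows of $\tilde Y_t$, which is independent of the other rows. Next project on $\ker F$ and use Doob's inequality. These two choices give
$$A_t\le t\,\chi_t\ \text{ with }\chi_t\sim\chi^2_{qd},\qquad \sup_{t\le1}A_t=O_P(pd). \tag{11}$$

Apply Lemma 3 from time $t_0=1/(qd)$. At that time the eigenvalues are almost surely positive and distinct, and $\mathrm ES_{t_0}\le\mathrm EA_{t_0}^2\le3$. By Itô's formula, the drift of $S_t$ is
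$$2(d-1)A_t+4\Big(1-\frac1d\Big)A_t+2\sum_{j>d}\sum_{i\le d}(\ell_i-\bar\ell)\frac{\ell_i+\ell_j}{\ell_i-\ell_j}.$$
For $j>d$, the function $x\mapsto(x+\ell_j)/(x-\ell_j)$ decreases on $x<\ell_j$. Each inner sum is therefore nonpositive, by Chebyshev's sum inequality. Hence
$$S_t\le S_{t_0}+2(d+1)\int_{t_0}^tA_{t'}\,dt'+\mathcal M_t,$$
where $\mathcal M$ is a continuous local martingale. Its quadratic variation has density $16\sum_{i\le d}\ell_i(\ell_i-\bar\ell)^2\le16A_tS_t$.

Localization, Fatou's lemma and (11) give $\mathrm ES_t\le3+qd(d+1)$ for $t_0\le t\le1$. The total quadratic variation is thus $O_P(pqd^3)$. Since $q\asymp p$, it follows that $\mathcal M_1=o_P(qd^2)$. Finally, $\int_0^1t\chi_t\,dt=qd/2+O_P(\sqrt{qd})$. □

We next introduce notation common to both regimes. In each of them $M\to\infty$, $M=O(\log k)$, and $M^Ck^{-1/4}=o(\epsilon)$ for every constant $C$.

Write $a\lesssim b$, or $a=O_M(b)$, if $|a|\le M^Cb$ for some constant $C$ and all large $n$. Write $a\simeq b$ if $a\lesssim b$ and $b\lesssim a$. Since $M\to\infty$, Markov's inequality turns a moment bound of this type into a bound of the same type with probability tending to one.

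Put $L=M^3\sqrt{kp}$ and $j_0=(N-p)_++k$. For a symmetric $N\times N$ matrix $A$ with increasing eigenvalues $\ell_j(A)$, let
$$s_A(z)=\operatorname{tr}(A-z)^{-1},\qquad x(A)=\frac1k\sum_{j=j_0+1}^{j_0+k}\ell_j(A),\qquad z_A=x(A)+\mathrm iL.$$
Call $A$ *$j$-regular* if $\ell_{j_0+k+j}(A)-\ell_{j_0+1-j}(A)\le L$. Note that $\hat x=x(G)$. Put $s_0=s_{G_0}$, $x_0=x(G_0)$, $z_*=z_{G_0}$ and $H=hx_0$.

**Lemma 5.** *With probability tending to one, $G_0$ is 4-regular and $x_0\asymp p$. In Regime A, also $|\bar\ell-x_0|\le2M^2\sqrt{kp}$.*

*Proof.* We use Theorem II.13 of Davidson and Szarek (2001). With probability at least $1-2\exp(-t^2/2)$, the singular values of a $p\times n'$ standard normal matrix lie between $\sqrt p-\sqrt{n'}-t$ and $\sqrt p+\sqrt{n'}+t$.

The matrix $G_0-Z^TZ$ is positive semidefinite of rank at most $r$, and $j_0+k+4\le N-r$ for large $n$. Hence $\ell_{j_0+k+4}\le\|Z\|^2\le Cp$.

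By interlacing, $\ell_{j_0-3}$ is at least the smallest squared singular value of the first $n'=\min(N,p)-k+4$ columns of $Z$. Since $\limsup n'/p<1$, this is at least a constant multiple of $p$. We have shown that $x_0\asymp p$. In Regime B we have $p=o(L)$, so regularity follows as well.

In Regime A, let $k-3\le j\le2k+4$. At least $k/2$ of $\ell_1,\dots,\ell_d$ lie on each side of $\ell_j$. Lemma 4 gives $(k/2)(\ell_j-\bar\ell)^2\le2qd^2$, so $|\ell_j-\bar\ell|\le2M^2\sqrt{kp}$. Both remaining claims follow. □

For a fixed integer $a\ge1$, let $\mathcal D_a=\{z:|z|\le M^aL,\ \operatorname{Im}z\ge M^{-a}L\}$. We use three elementary facts, in which $x$ is real and $F$ is analytic on the upper half-plane.

**(F1)** If $\operatorname{Im}F>0$, then for $z,z'\in x+\mathcal D_a$,
$$\operatorname{Im}F(z)\simeq\operatorname{Im}F(z'),\qquad |F(z)-F(z')|\lesssim L^{-1}|z-z'|\operatorname{Im}F(z').$$
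These follow from Harnack's inequality and the Schwarz–Pick bound $|F'|\le\operatorname{Im}F/\operatorname{Im}z$.

**(F2)** By the mean value property on discs of radius $M^{-a}L/2$, the supremum of $|F|$ on $x+\mathcal D_a$ is $O_M$ of its area average on $x+\mathcal D_{a+1}$. So pointwise moment bounds on the larger set give moment bounds for the supremum on the smaller one.

**(F3)** Suppose that $A$ is 2-regular and $\operatorname{rank}(A-A')\le2$. Interlacing and regularity give
$$|x(A)-x(A')|\le2L/k,\qquad \operatorname{Im}s_A(z_A)\ge k/(2L).$$
The difference of the two resolvents has rank at most two, and hence nuclear norm at most $4/\operatorname{Im}z$. In particular $|s_A-s_{A'}|\le4/\operatorname{Im}z$. Combine this with (F1) and $|1+ts|\ge t\operatorname{Im}s$. Uniformly in $z,z'\in x(A)+\mathcal D_a$ and $t>0$, we get
$$\operatorname{Im}s_A(z)\simeq\operatorname{Im}s_{A'}(z'),\qquad|s_A(z)|\simeq|s_{A'}(z')|,\qquad|1+ts_A(z)|\simeq|1+ts_{A'}(z')|.$$

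Define
$$R(z)=I_p-Y_0(G_0-z)^{-1}Y_0^T,\qquad \psi=\nu^TR\nu,\qquad\Psi_A=\sum_i\frac{\nu_i^2}{1+t_is_A},$$
and let $b=-\operatorname{Im}\Psi_{G_0}(z_*)>0$. The next lemma is an anisotropic law of the kind studied by Knowles and Yin (2017). We need a version without any bound on $\|\Sigma\|$ or $p$, so we prove it directly.

**Lemma 6.** *With probability tending to one, $|\psi-\Psi_{G_0}|\lesssim bk^{-1/2}$ uniformly on $x_0+\mathcal D_8$.*

*Proof.* Let $I=\{i,j\}$, where $i=j$ is allowed. Let $Z_I$ consist of these rows of $Z$, and let $\Sigma_I$ be the corresponding block of $\Sigma$. The matrix $G_I=G_0-Z_I^T\Sigma_IZ_I$ is independent of $Z_I$. Let $\mathcal E$ be the event that $G_0$ is 4-regular, and $\mathcal E_I$ the event that $G_I$ is 2-regular. Interlacing gives $\mathcal E\subset\mathcal E_I$.

Put $Q=Z_I(G_I-z)^{-1}Z_I^T$, $K=Q-s_0$ and $P=(\Sigma_I^{-1}+s_0)^{-1}$, where scalars stand for multiples of the identity. Woodbury's identity gives
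$$\Sigma_I^{1/2}R_{II}\Sigma_I^{1/2}=(\Sigma_I^{-1}+Q)^{-1}=P-PKP+PK(\Sigma_I^{-1}+Q)^{-1}KP.$$
With $\pi_i=1/(1+t_is_0)$, it follows that
$$|R_{ij}-\mathbf 1_{\{i=j\}}\pi_i|\le\sqrt{t_it_j}\,|\pi_i\pi_j|\Big(\|K\|+\frac{\|K\|^2}{\lambda_{\min}(\operatorname{Im}Q)}\Big). \tag{12}$$

Condition on $G_I$ and work on $\mathcal E_I$. Put $\beta_I=\operatorname{Im}s_{G_I}(z_{G_I})\ge k/(2L)$. The entries of $Q-s_{G_I}$ are centered Gaussian polynomials of degree two, with second moments at most $2\operatorname{Im}s_{G_I}/\operatorname{Im}z$. Their $L^8$ norms are bounded by a universal multiple of their $L^2$ norms. Let $K^*$ be the supremum of $\|K\|$ on $x(G_I)+\mathcal D_{10}$, a set that contains $x_0+\mathcal D_9$. By (F1)–(F3), $K^*$ has conditional $L^8$ norm $O_M(\sqrt{\beta_I/L})$.

In the spectral expansion of $\operatorname{Im}Q$, keep only the $k$ eigenvalues that define $x(G_I)$. On the same set this gives $\operatorname{Im}Q\succeq M^{-C}L^{-1}W$, where $W$ is standard Wishart of order $|I|$ with $k$ degrees of freedom. The diagonal entries of $W^{-1}$ are reciprocals of $\chi^2_{k-|I|+1}$ variables, so $\operatorname{tr}W^{-1}$ has $L^4$ norm $O(1/k)$. Therefore
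$$\kappa_I:=\beta_I^{-1}\{K^*+L(K^*)^2\operatorname{tr}W^{-1}\}\quad\text{satisfies}\quad \mathrm E(\kappa_I^2\mid G_I)\lesssim1/k\ \text{ on }\mathcal E_I. \tag{13}$$

Let $w_i(A)$ be the weights proportional to $\nu_i^2t_i|1+t_is_A(z_A)|^{-2}$ that sum to one, and put $w_i=w_i(G_0)$. By (12) and (F3), on $\mathcal E$ and for $z\in x_0+\mathcal D_9$,
$$|\nu_i\nu_j(R_{ij}-\mathbf 1_{\{i=j\}}\pi_i)|\lesssim b\sqrt{w_iw_j}\,\kappa_I. \tag{14}$$
On $\mathcal E_I$, (F3) also gives $w_i\simeq w_i(G_I)$. Replace the weights by those of $G_I$, apply (13), and change them back. Uniformly in $i$ and $j$, this yields
$$\mathrm E(\mathbf 1_{\mathcal E}w_i\kappa_{\{i\}})\lesssim k^{-1/2}\,\mathrm Ew_i,\qquad \mathrm E(\mathbf 1_{\mathcal E}w_iw_j\kappa_{\{i,j\}}^2)\lesssim k^{-1}\,\mathrm E(w_iw_j). \tag{15}$$

Take $z=x_0+z'$ with $z'\in\mathcal D_9$ nonrandom. Changing the signs of rows of $Z$ preserves its law and leaves $G_0$ unchanged. It multiplies $R_{ij}$ by the product of the signs of rows $i$ and $j$. So the $R_{ij}$ with $i<j$ are orthogonal given $G_0$. Summing (14) and (15) gives
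$$\mathrm E\Big(\mathbf 1_{\mathcal E}b^{-2}\Big|\sum_{i\ne j}\nu_i\nu_jR_{ij}\Big|^2\Big)\lesssim\frac1k,\qquad \mathrm E\Big(\mathbf 1_{\mathcal E}b^{-1}\sum_i\nu_i^2|R_{ii}-\pi_i|\Big)\lesssim\frac1{\sqrt k}.$$
The result follows from (F2), Lemma 5 and Markov's inequality. □

From here on, $\langle\cdot\rangle$ is the average along $z=x_0\gamma(\varphi)$, which is (9) with $x=x_0$. Put
$$\beta=\operatorname{Im}s_0(z_*),\qquad\varsigma=|s_0(z_*)|,\qquad\Omega=N\varsigma\sqrt{\beta/L},\qquad J=\langle|s_0|^2\operatorname{Im}s_0\rangle.$$
Let $\varsigma_{\max}$ be the maximum of $|s_0|$ on this contour. Define
$$f(\ell)=-\operatorname{Im}\Big\langle\frac{|s_0|^2(s_0-\epsilon|s_0|)}{s_0^2\,(\ell-z)}\Big\rangle,\qquad T_0(u)=N\{Nu^Tf(G_0)u-\operatorname{tr}f(G_0)\}.$$

**Lemma 7.** *Let $u$ be uniform on the unit sphere and independent of $(Y_0,e)$. With probability tending to one,*
$$T(u)=T_0(u)+O_M(k^{-1/4}\Omega),$$
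$$T(e)\ge T_0(e)+(1-o(1))\frac{\Delta J}{1+2\varsigma_{\max}/\epsilon}-O_M(k^{-1/4}\Omega).$$

*Proof.* All bounds below hold with probability tending to one. The matrix $G-G_0$ has rank at most two. By Lemma 5 and (F3),
$$\varsigma\ge\beta\ge k/(2L),\qquad |\hat x\gamma-x_0\gamma|\lesssim L/k,$$
and both contours lie in $x_0+\mathcal D_8$.

Let $\mathcal R=(G_0-z)^{-1}$, $g^0=e^T\mathcal Re$ and $c=\nu^TY_0\mathcal Re$. The vector $v=(1+c)\mathcal Re/g^0-\mathcal RY_0^T\nu$ satisfies $e^Tv=1$ and $(G-z)v=\{\psi+(1+c)^2/g^0\}e$. Hence
$$\frac1{g_e}=\psi+\frac{(1+c)^2}{g^0}. \tag{16}$$

Put $U_u=Nu^T\mathcal Ru-s_0$, and define $U_e$ likewise. The moments of the uniform distribution on the sphere, with (F3) for the last bound, give
$$\mathrm E(|U_u|^2\mid Y_0)\le\frac{2\operatorname{Im}s_0}{\operatorname{Im}z},\qquad \mathrm E(|c|^2\mid Y_0)=\frac{|\operatorname{Im}\psi|}{N\operatorname{Im}z},$$
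$$\mathrm E(|Ng_u-s_0-U_u|\mid Y_0,e)\le\frac4{\operatorname{Im}z}.$$
Lemma 6 at $z_*$, and (F1) applied to $-\psi$, show that $|\operatorname{Im}\psi|\lesssim b$ on $x_0+\mathcal D_{10}$. By (F2), uniformly on $x_0+\mathcal D_9$,
$$|U_e|+|U_u|\lesssim\sqrt{\beta/L}\lesssim\varsigma k^{-1/2},\qquad|c|^2\lesssim\frac b{NL},\qquad|Ng_u-s_0-U_u|\lesssim\frac1L. \tag{17}$$

Put $\eta=N/(L\varsigma^2)$, so that $\eta\lesssim k^{-1/2}\Omega/\varsigma^3$. Expand the reciprocals using (17) and $|s-s_0|\lesssim1/L$. This gives
$$\frac1{g_u}-\frac Ns=-\frac{NU_u}{s_0^2}+O_M(\eta),\qquad\frac1{g^0}-\frac Ns=-\frac{NU_e}{s_0^2}+O_M(\eta). \tag{18}$$
Also $|(2c+c^2)/g^0|\lesssim\sqrt{b\eta}+b/k$, and $|\Psi_G-\Psi_{G_0}|\lesssim b/(L\beta)\lesssim b/k$. By (16) and Lemma 6, uniformly on $x_0+\mathcal D_8$,
$$\frac1{g_e}-\frac Ns=\Psi_G-\frac{NU_e}{s_0^2}+O_M\big(k^{-1/4}(b+\Omega/\varsigma^3)\big). \tag{19}$$

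Insert (18) and (19) into the definition of $T$. The errors that do not contain $b$ contribute $O_M(k^{-1/4}\Omega)$.

By (F1) and (F3), both $s(\hat x\gamma)$ and $s_0(\hat x\gamma)$ differ from $s_0(x_0\gamma)$ by $O_M(\beta/k)$. By Cauchy's estimate and (17), $U_e$ and $U_u$ change by $O_M(k^{-1}\sqrt{\beta/L})$ between the two contours. The terms in $U_e$ and $U_u$ therefore contribute $T_0(e)$ and $T_0(u)$, up to $O_M(\Omega/k)$.

It remains to treat $\Psi_G+O_M(k^{-1/4}b)$. We have $b\simeq|\operatorname{Im}\Psi_G(z)|$ and $M^Ck^{-1/4}=o(\epsilon)$. So this error uses up at most half of the $\epsilon$-term in (5), and the integrand is at least
$$|s|^2\operatorname{Im}s\sum_i\frac{\nu_i^2}{t_i}\cdot\frac{t_i+\epsilon|s|t_i^2/2}{(1+t_i|s|)^2}\ \ge\ \frac{\Delta\,|s|^2\operatorname{Im}s}{1+2|s|/\epsilon}.$$
The last step uses $\Delta=\sum_i\nu_i^2/t_i$ and the inequality $(1+at)^2\le(1+2a/\epsilon)(t+\epsilon at^2/2)$, valid for $a\ge0$, $t\ge1$ and $\epsilon\le1$. Replacing $s(\hat x\gamma)$ by $s_0(x_0\gamma)$ changes the right side by a factor $1+o(1)$. □

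**Proof of Theorem 2.** Let $\tilde f_j=f(\ell_j)-N^{-1}\operatorname{tr}f(G_0)$ and $\omega^2=2N^2\sum_j\tilde f_j^2$.

*Normal approximation.* Write $u=\xi/\|\xi\|$ in the eigenbasis of $G_0$, with $\xi$ standard normal. Then
$$N\sum_j\tilde f_j(\xi_j^2-1)=\frac{\|\xi\|^2}N\,T_0(u).$$
The two factors on the right are independent given $Y_0$, and $\mathrm E(T_0(u)^2\mid Y_0)\le\omega^2$. So the left side differs from $T_0(u)$ by at most $\sqrt{2/N}\,\omega\le2N\sup|f|$ in conditional $L^1$ norm.

For independent centered summands with total variance one, the Wasserstein distance of the sum from $N(0,1)$ is at most a constant times the sum of the third absolute moments (Chen et al., 2011, Corollary 4.2). Thus, given $Y_0$, the common law of $T_0(u)$ and $T_0(e)$ is within Wasserstein distance
$$CN\sup|f|\lesssim N\varsigma/L\lesssim k^{-1/2}\Omega \tag{20}$$
of $N(0,\omega^2)$.

In each regime we shall find a positive function $\bar\omega$ of $G_0$ such that, with probability tending to one,
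$$\Omega\lesssim\bar\omega,\qquad\omega\le(1+o(1))\bar\omega,\qquad\frac{\Delta J}{1+2\varsigma_{\max}/\epsilon}\ge(\delta-o(1))\bar\omega. \tag{21}$$

Assume (21) for the moment. By Lemma 7 and (20), the law of $T(u)/\bar\omega$ given $(Y_0,e)$ is at Lévy distance $o_P(1)$ from $N(0,\omega^2/\bar\omega^2)$. Hence $c_\alpha\le z_\alpha\omega+o_P(\bar\omega)$. For any fixed $\varepsilon\in(0,\delta/3)$, Lemma 7 and (20) now give
$$\Pr(T(e)>c_\alpha)\ge\Pr\{T_0(e)>z_\alpha\omega-(\delta-\varepsilon)\bar\omega\}-o(1)\ge\Phi(\delta-3\varepsilon-z_\alpha)-o(1).$$
Letting $\varepsilon\downarrow0$ proves the theorem. We now verify (21).

*Regime A.* Take $\bar\omega=N\sqrt{2J/H}$. Since $J\simeq\varsigma^2\beta$ and $H\asymp L$, we have $\bar\omega\simeq\Omega$.

Write $f=f_1+\epsilon f_2$, where $f_1$ is the function of Lemma 1 formed with $s_0$. Minkowski's inequality gives
$$\Big(\sum_jf_2(\ell_j)^2\Big)^{1/2}\le\Big\langle|s_0|\sqrt{\operatorname{Im}s_0/\operatorname{Im}z}\Big\rangle\lesssim\Omega/N.$$
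Since $\epsilon M^C\to0$ for every $C$, Lemma 1 yields $\omega\le(1+o(1))\bar\omega$.

By Lemmas 4 and 5, Lemma 2 applies with $v=(1+o(1))dq$. Indeed, $H\asymp M^3\sqrt{kp}$ and $|\bar\ell-x_0|=O(H/M)$. The ratio $v/H^2$ lies between constant multiples of $M^{-6}$ and $M^{-4}$, while $1-\rho=M^{-7}$. Therefore
$$HJ\ge(1-o(1))\,d^2/q.$$
Moreover, $\varsigma_{\max}/\sqrt{HJ}\lesssim(L\beta)^{-1/2}\lesssim k^{-1/2}$, and $d/(\epsilon\sqrt{kq})\lesssim\epsilon^{-1}\sqrt{k/p}\le m^{-3/8}$. Since $M=\log m$, these two bounds give $\varsigma_{\max}/(\epsilon\sqrt{HJ})=o(\sqrt q/d)$. Consequently,
$$\frac{\bar\omega\,(1+2\varsigma_{\max}/\epsilon)}{J}=\sqrt2N\Big(\frac1{\sqrt{HJ}}+\frac{2\varsigma_{\max}}{\epsilon\sqrt{HJ}}\Big)\le(1+o(1))\frac{N\sqrt{2q}}d.$$
As $d/N=(1+o(1))(1-r/n)$, this proves (21).

*Regime B.* The contour is the single point $x_0+\mathrm iH$, with $H\asymp Mn$. All but $r=o(N)$ eigenvalues of $G_0$ are $O(n)$. So at this point $s_0=(1+o(1))\,\mathrm iN/H$. It follows that
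$$J=(1+o(1))(N/H)^3,\qquad \varsigma_{\max}/\epsilon=O(M^{-1/2}).$$
Take $\bar\omega=\sqrt{2p}\,(N/H)^3$. The third relation in (21) is then immediate. The first holds because $\Omega\lesssim\sqrt n\lesssim\bar\omega$.

For the second, note that $|f(\ell)-f(p)|\le(1+\epsilon)NH^{-3}\min(|\ell-p|,2H)$. The eigenvalue counting functions of $G_0$ and $Z^TZ$ differ by at most $r$. Hence
$$\sum_j\min\{(\ell_j-p)^2,4H^2\}\le\operatorname{tr}(Z^TZ-pI_N)^2+8rH^2=(1+o_P(1))N^2p.$$
The last step uses $rM^2/n\to0$ and $\operatorname{tr}(Z^TZ-pI_N)^2/(N^2p)\to1$ in probability. The latter is the convergence of the first two Marchenko–Pastur moments (Bai and Silverstein, 2010, Chapter 3). Thus
$$\omega^2\le2N^2\sum_j\{f(\ell_j)-f(p)\}^2\le(1+o_P(1))\bar\omega^2.\qquad\square$$

**Proof of Theorem 3.** The function $\mathcal P_r$ is nondecreasing, with values in $[\alpha,1]$. The limit $\Phi(\delta-z_\alpha)$ increases continuously from $\alpha$ to 1 as $\delta$ runs over $(0,\infty)$. So it suffices to prove convergence at $\theta=\delta\sqrt{2p}/(1-r/n)$ for each fixed $\delta>0$. By passing to subsequences, we may assume that $p/n\to c\in[0,\infty]$.

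If $c>0$, then $r=o(p)$. Regime A holds when $c=\infty$, and Regime B holds when $c<\infty$. Corollary 1 gives the upper bound. Proposition 1 and Theorem 2 give the lower bound.

If $c=0$, then $r/n\to0$. The upper bound follows from $\mathcal P_r\le\mathcal P_0$ and Corollary 1 with $r=0$. Hotelling's statistic is a constant multiple of
$$\frac{\chi^2_p(\Delta)}{\chi^2_{n-1-p}/(n-1-p)},$$
with independent numerator and denominator. Its power increases with $\Delta$. The denominator is $1+o_P(p^{-1/2})$, so the power at $\Delta=\theta$ tends to $\Phi(\delta-z_\alpha)$.

The last assertion of the theorem follows in the same way from Corollary 1, Proposition 1 and Theorem 2. □

**Proof of Corollary 2.** Let $m_0=\min(n,p/n)\to\infty$. For large $n$ we have $m=\min(k,p/k)\ge m_0/(2\log m_0)$, so $M\ge(1-o(1))\log m_0$. Hence $kM^2\ge n\ge d$. The condition $4k\le d$ holds by assumption, so Theorem 2 applies in Regime A. Finally, $k=o(n)$, which gives the last assertion. □
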